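# Competitive Estimation From Finitely Many Snapshots Under Matrix Bands on the Signal and Noise Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the estimation of a circular complex Gaussian vector in a linear model from $N$ independent observations, when the signal and noise covariances are known only to lie between given matrices. The criterion is the regret with respect to the Wiener filter that knows the covariances. Earlier minimax regret designs use a single observation, a linear estimator, and typically a common eigenvector basis. We remove these restrictions and bound the minimax regret from above and below for every $N$, assuming that the observation covariance is invertible throughout the band. For separate bands on the signal and the noise, we develop an estimator, computed by semidefinite programming, that is minimax among all estimators up to a factor logarithmic in the dimension. The constant in this factor depends only on the relative width of the band induced on the observation covariance. For multiplicative or proportional bands, the logarithm is absent. For a single band on the joint covariance, which includes the case in which either covariance is known, we derive a spectral formula that gives the minimax regret up to absolute constants, for every model matrix, band width and $N$. The results show when adaptation starts to improve on a fixed robust design, and how much regret no amount of data can remove.

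**Index Terms**—Adaptive estimation, band model, covariance uncertainty, minimax regret, robust estimation.

## I. INTRODUCTION

The Wiener filter depends on the covariances of the signal and the noise, which are rarely known exactly. A classical description of partial knowledge is the band model [1], in which only upper and lower bounds on the second-order statistics are given.

The competitive approach of Eldar and Merhav [2], [3] seeks an estimator whose mean-squared error (MSE) is close, throughout the band, to that of the Wiener filter that knows the statistics. Eldar [4] allowed both the signal and the noise covariance to be uncertain. She obtained the linear minimax regret estimator when their eigenvectors are known and coincide with the singular vectors of the model matrix. Other uncertainty sets are treated in [5], [6]. In these works, a linear estimator is designed for a given uncertainty set. It is suggested in [4] that the set be obtained from data, but the best use of the data is not determined.

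Adaptive methods take the opposite view, and use data without prior bounds. The results of Reed, Mallett and Brennan [7] and of Efron and Morris [8] give a relative loss of order $n/N$ for $N\gg n$ observations of length $n$. Local asymptotic minimax bounds for beamforming appear in [9]. These methods require one of the covariances to be known, or to be observed separately. If both are uncertain, then the observations reveal at most their sum, as in the Frisch scheme [10].

Here we ask for the smallest regret that can be guaranteed when both the bands and $N$ observations are available. We allow arbitrary nonlinear estimators, unknown eigenvectors, an arbitrary model matrix, and any $N\ge1$. The signal and noise are circular complex Gaussian, and the observation covariance is invertible throughout the band.

In Section III, we treat separate bands on an uncorrelated signal and noise. We show that the minimax regret is determined by a semidefinite program (SDP) up to a logarithmic factor in the dimension, and we construct an estimator that attains the upper bound. The logarithm is removed for a class of bands that includes the multiplicative ones. The constants depend only on the relative width of the band induced on the observation covariance. In Section IV, we treat a single band of arbitrary width, and obtain an explicit formula that is correct up to absolute constants. Section V contains examples.

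The work closest in method is that of Juditsky and Nemirovski [11]. They show that linear estimates of a *linear* function of a parameter in a matrix box are optimal up to logarithmic factors, and they apply their estimates to covariance matrices. Constant factors are classical for direct observation of a hyperrectangle [12]. Our Lemma 2 is an instance of the construction in [11]. Three further difficulties arise here. The Wiener filter is a nonlinear function of the covariances, and the error of linearizing it is not negligible. The estimator may learn from the very observation that it filters. Finally, removing the logarithm requires a dimension-free bound on the norm of a suitable random matrix. Regret with learning is also studied, by an SDP and the van Trees inequality, by Fiechtner and Blanchet [13]. Their problem is linear-quadratic control, the quantity learned is a mean, and their optimality result is asymptotic in the horizon.

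## II. PROBLEM FORMULATION AND UNCERTAINTY MODELS

We write $(\cdot)^*$ for the Hermitian conjugate, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\oplus$, $\preceq$ and $[\cdot]_+$ denote the direct sum, the semidefinite order and the positive part of a Hermitian matrix, and $e_j$ is the $j$th unit vector. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

We observe the snapshots
$$y_t=Hx_t+w_t,\qquad 1\le t\le N, \tag{1}$$
where $H$ is a known $n\times m$ matrix. The pairs $(x_t,w_t)$ are independent zero-mean circular complex Gaussian vectors of length $p=m+n$, with a common unknown covariance $\Theta$. We estimate $x_N$ by a measurable function $\hat x$ of $y_1,\dots,y_N$. Let $G_\Theta$ be the Wiener filter for $\Theta$. Since $x_N-G_\Theta y_N$ is independent of the observations, the regret is
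$$E\|\hat x-x_N\|^2-E\|G_\Theta y_N-x_N\|^2=E\|\hat x-G_\Theta y_N\|^2 . \tag{2}$$
The minimax regret is
$$\mathcal R_N=\inf_{\hat x}\sup_\Theta E\|\hat x-G_\Theta y_N\|^2, \tag{3}$$
where $\Theta$ ranges over one of the following two sets. Let $A=[H,\ I]$ and $J=[I,\ 0]$.

*Separate Bands:* In this model, $\Theta=C_x\oplus C_w$ with
$$\tilde C_x-D_x\preceq C_x\preceq\tilde C_x+D_x,\qquad \tilde C_w-D_w\preceq C_w\preceq\tilde C_w+D_w, \tag{4}$$
where $0\preceq D_x\preceq\tilde C_x$ and $0\preceq D_w\preceq\tilde C_w$. The choice $D_x=\rho_xI$, $D_w=\rho_wI$ gives the unstructured covariance model of [4]. We assume that the observation covariance is invertible throughout the band, and fix $\epsilon\in[1/2,1)$ such that
$$HD_xH^*+D_w\preceq\epsilon\,(H\tilde C_xH^*+\tilde C_w). \tag{5}$$
With $\Theta_0=\tilde C_x\oplus\tilde C_w$ and $D=D_x\oplus D_w$, the set consists of the matrices $\Theta_0+D^{1/2}SD^{1/2}$, where $S=S_1\oplus S_2$ is Hermitian and $\|S\|\le1$.

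*Joint Band:* In this model,
$$L\preceq\Theta\preceq U,\qquad L\succeq0,\qquad ALA^*\succ0. \tag{6}$$
The signal and noise may now be correlated. If $L$ is block diagonal and $U-L$ is supported on one block, then they are uncorrelated and one of the two covariances is known. With $\Theta_0=L$ and $D=U-L$, the set consists of the matrices $\Theta_0+D^{1/2}SD^{1/2}$ with $0\preceq S\preceq I$.

In both models, let $C_0=A\Theta_0A^*$ and
$$F=C_0^{-1/2}AD^{1/2},\qquad T=(J-G_{\Theta_0}A)D^{1/2}. \tag{7}$$
Replacing $x$ by $x-G_{\Theta_0}y$ and then $y$ by $C_0^{-1/2}y$ does not change $\mathcal R_N$. After this substitution, the covariance of $y$, the cross covariance of $x$ and $y$, and the Wiener filter are
$$C_S=I+FSF^*,\qquad TSF^*,\qquad G_S=TSF^*C_S^{-1}. \tag{8}$$
Define $T(G)=T-GF$. From $G_SC_S=TSF^*$ we obtain
$$G_S=T(G_S)SF^*, \tag{9}$$
$$G_{S'}-G_S=T(G_S)(S'-S)F^*C_{S'}^{-1}. \tag{10}$$

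## III. SEPARATE BANDS

Partition $F=[F_1,F_2]$ and $T=[T_1,T_2]$ according to the blocks of $S$. Condition (5) states that $FF^*\preceq\epsilon I$.

By a *perturbation* we mean a zero-mean Gaussian random Hermitian matrix $Z$ with the same block-diagonal form as $S$. Consider the constraints
$$E\,Z^2\preceq I, \tag{11}$$
$$N\,E\,[\operatorname{Tr}(MFZF^*)]^2\le\|M\|_F^2\quad\text{for all Hermitian }M. \tag{12}$$
The first says that $Z$ lies in the band in the mean-square sense. The second says that $N$ snapshots cannot resolve its effect on the covariance of $y$. For an $m\times p$ matrix $B$ and $N\ge0$, let
$$V_N(B)=\max\{E\|BZF^*\|_F^2:\ Z\text{ satisfies (11) and (12)}\}. \tag{13}$$
This is an SDP in the covariance of $Z$. The function $V_N^{1/2}$ is a seminorm, and scaling $Z$ shows that $V_k\le(N/k)V_N$ for $1\le k\le N$.

We call the bands *ordered* if $F_1F_1^*$ and $F_2F_2^*$ commute, and their pairs of eigenvalues $(a_{1j},a_{2j})$ can be arranged in two lists, in each of which $a_{kj}\le2a_{ki}$ for $k=1,2$ whenever $i$ precedes $j$. There are two important examples.

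1) *Multiplicative bands:* $D_x=\epsilon_x\tilde C_x$ and $D_w=\epsilon_w\tilde C_w$, with $H$, $\tilde C_x$ and $\tilde C_w$ arbitrary. Here $(a_{1j},a_{2j})=(\epsilon_xg_j,\epsilon_w(1-g_j))$ with $0\le g_j\le1$. We list the $g_j\le1/2$ in decreasing order and the others in increasing order.

2) *Proportional bands:* one of $HD_xH^*$ and $D_w$ is a multiple of the other. This covers spectral-norm balls around arbitrary nominal covariances when $H=I$.

**Theorem 1:** Consider the model (1) with the bands (4), (5), and let $N\ge1$.

1) There is an estimator $\hat x=\hat Gy_N$, with $\hat G$ computed from $y_1,\dots,y_{N-1}$ by solving $O((1-\epsilon)^{-1}\ln2N)$ SDPs, such that for every $S$ in the band
$$E\|\hat x-G_Sy_N\|^2\lesssim(1-\epsilon)^{-3}\,V_N(T(G_S)). \tag{14}$$

2) Let $\ell=1$ if the bands are ordered, and $\ell=\ln(2p)$ otherwise. Then
$$\mathcal R_N\gtrsim\frac{(1-\epsilon)^8}{\ell}\,\max_{\|S\|\le1}V_N(T(G_S)). \tag{15}$$

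Thus, the estimator is minimax among all estimators within a factor $O(\ell(1-\epsilon)^{-11})$. It does not need to compute the maximum in (15).

*Proof:* The proof has three parts. We first relate $V_N$ to a smaller program, then construct the estimator, and finally establish the lower bound.

### A. Reduction to Independent Columns

The definitions in this subsection apply to any $F$ with $\|F\|\le1$ that is partitioned into one or two blocks. Suppose that, after a unitary change of $y$, each $F_kF_k^*$ equals $\operatorname{diag}(a_{k1},\dots,a_{kn})$. A single block can always be brought to this form, and is always regarded as ordered. Define
$$W_N(B)=\max\sum_{j=1}^n\operatorname{Tr}(BQ_jB^*), \tag{16}$$
where the maximum is over $p\times p$ matrices $Q_j\succeq0$, with diagonal blocks $Q_j^{(k)}$, that satisfy
$$NFQ_jF^*\preceq I,\qquad\operatorname{Tr}Q_j^{(k)}\le a_{kj},\qquad\sum_{j:\,a_{kj}>0}Q_j^{(k)}/a_{kj}\preceq I. \tag{17}$$

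**Lemma 1:** We have $V_N\le W_N$. In the ordered case with $N\ge1$, there is a perturbation $Z$ that satisfies (12), $E\|Z\|^2\le1$, and $E\|BZF^*\|_F^2\gtrsim W_N(B)$. In particular, $V_N\asymp W_N$ in this case.

*Proof:* See Appendix A. □

For a single block, the first constraint in (17) with $N=1$ follows from the second, so that $V_0\le W_0=W_1\lesssim V_1$. For two arbitrary blocks, we apply this to each block with the other block of $Z$ set to zero. The triangle inequality then gives $V_0\lesssim V_1$ again. Consequently, for all bands,
$$V_k(B)\lesssim\frac{N}{k+1}\,V_N(B),\qquad0\le k\le N,\quad N\ge1. \tag{18}$$

### B. The Estimator

**Lemma 2:** Given $B$ and $k\ge0$ snapshots, there is an estimate of $BSF^*$ whose mean-squared Frobenius error is at most $4V_k(B)$ for all $\|S\|\le1$.

*Proof:* The perturbation $Z=gS$, with $g$ a standard real Gaussian variable, satisfies (11). Hence, for $k=0$ the estimate $0$ suffices.

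Let $k\ge1$. Regard $\mathcal A(S)=FSF^*$ and $\mathcal B(S)=BSF^*$ as maps between real Euclidean spaces. For a real-linear map $\mathcal L$ and the covariance $\Sigma$ of a perturbation satisfying (11), put
$$\mathcal Q(\mathcal L,\Sigma)=\operatorname{Tr}\big((\mathcal B-\mathcal L\mathcal A)\Sigma(\mathcal B-\mathcal L\mathcal A)^*\big)+\|\mathcal L\|_F^2/k .$$
This function is strictly convex and coercive in $\mathcal L$, and linear in $\Sigma$, which ranges over a compact convex set. Therefore, $\min_{\mathcal L}\max_\Sigma\mathcal Q=\max_\Sigma\min_{\mathcal L}\mathcal Q$. The inner minimum on the right is $\operatorname{Tr}(\mathcal B\Sigma'\mathcal B^*)$, where
$$\Sigma'=\Sigma-\Sigma\mathcal A^*(\mathcal A\Sigma\mathcal A^*+I/k)^{-1}\mathcal A\Sigma .$$
Since $0\preceq\Sigma'\preceq\Sigma$ and $k\mathcal A\Sigma'\mathcal A^*\preceq I$, the covariance $\Sigma'$ is feasible for $V_k(B)$. The minimax value is thus at most $V_k(B)$.

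Let $\mathcal L$ attain this value, and use the estimate $\mathcal L(\hat C-I)$, where $\hat C$ is the sample covariance. Its squared bias is the first term of $\mathcal Q$ for $Z=gS$. Its variance is at most $4\|\mathcal L\|_F^2/k$, because the variance of $\operatorname{Tr}(M\hat C)$ is $\operatorname{Tr}(MC_SMC_S)/k\le4\|M\|_F^2/k$. □

By (9), $G_S$ is a fixed point of the map $G\mapsto T(G)SF^*$, and Lemma 2 estimates this map. We iterate it on batches of geometrically increasing size, a device familiar from stochastic optimization [14]. Before each step, we move to a nearby point at which the map is easy to estimate.

Let $q=\sqrt\epsilon$ and $\lambda=4/(\epsilon(1-\epsilon))$, and let $K$ be the least positive integer with $\epsilon^K\le1/N$. From the first $N-1$ snapshots, form disjoint batches of sizes
$$k_i=\lfloor(N-1)(1-q)q^{K-i}\rfloor,\qquad1\le i\le K.$$
Set $\hat G_0=0$. For $i=1,\dots,K$, compute
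$$G_i=\arg\min_G\big\{\|G-\hat G_{i-1}\|_F^2+\lambda V_{k_i}(T(G))\big\}, \tag{19}$$
and let $\hat G_i$ be the estimate of $T(G_i)SF^*$ that Lemma 2 produces from batch $i$. The output is $\hat G=\hat G_K$. The constraints on $\Sigma$ are strictly feasible linear matrix inequalities. By duality and a Schur complement, both (19) and the computation of $\mathcal L$ are therefore SDPs.

Strong convexity of the objective in (19) gives
$$\|G_i-G_S\|_F^2+\lambda V_{k_i}(T(G_i))\le\|\hat G_{i-1}-G_S\|_F^2+\lambda V_{k_i}(T(G_S)).$$
From (9),
$$\hat G_i-G_S=\big(\hat G_i-T(G_i)SF^*\big)-(G_i-G_S)FSF^* .$$
We now use $\|FSF^*\|\le\epsilon$, the inequality $(a+b)^2\le a^2/(1-\epsilon)+b^2/\epsilon$, and Lemma 2 conditionally on the earlier batches. This yields
$$\begin{aligned}E\|\hat G_i-G_S\|_F^2&\le\epsilon\,E\big[\|G_i-G_S\|_F^2+\lambda V_{k_i}(T(G_i))\big]\\&\le\epsilon\,E\|\hat G_{i-1}-G_S\|_F^2+\lambda V_{k_i}(T(G_S)).\end{aligned} \tag{20}$$

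Write $v=V_N(T(G_S))$. Since $k_i+1\ge N(1-q)q^{K-i}/2$, (18) gives $V_{k_i}(T(G_S))\lesssim v\,q^{i-K}/(1-q)$. By (9) and (18), $\|G_S\|_F^2\le V_0(T(G_S))\lesssim Nv$. Iterating (20),
$$E\|\hat G-G_S\|_F^2\lesssim\epsilon^KNv+\frac{\lambda v}{1-q}\sum_{i=1}^Kq^{K-i}\lesssim\frac{v}{(1-\epsilon)^3}.$$
Since $y_N$ is independent of $\hat G$ and $C_S\preceq2I$, this proves (14).

### C. The Lower Bound

The next lemma is stated for one or two blocks, so that it can also be used in Section IV.

**Lemma 3:** In the model (8), let $\|F\|\le1$. Suppose that every Hermitian $S$ of the given block form with $\|S-S^\circ\|\le1/2$ belongs to the uncertainty set and satisfies $(1-\epsilon)I\preceq C_S\preceq2I$. If a perturbation $Z$ satisfies (12) and $E\|Z\|^2\le1$, then
$$\mathcal R_N\gtrsim(1-\epsilon)^2\,E\|T(G_{S^\circ})ZF^*\|_F^2 .$$

*Proof:* See Appendix B. □

For the bands (4), the hypothesis holds whenever $\|S^\circ\|\le1/2$. In the ordered case, Lemma 1 supplies $Z$. In general, a perturbation satisfying (11) obeys $\Pr(\|Z\|\ge t)\le2p\,e^{-t^2/2}$ [15, Theorem 4.1.1]. Hence $E\|Z\|^2\lesssim\ln(2p)$, and we may rescale an optimizer of (13). In both cases,
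$$\mathcal R_N\gtrsim\frac{(1-\epsilon)^2}{\ell}\max_{\|S\|\le1/2}V_N(T(G_S)).$$
It remains to pass from half of the band to all of it.

**Lemma 4:** For every seminorm $\nu$,
$$\max_{\|S\|\le1}\nu(T(G_S))\lesssim(1-\epsilon)^{-3}\max_{\|S\|\le1/2}\nu(T(G_S)).$$

*Proof:* See Appendix C. □

Choosing $\nu=V_N^{1/2}$ gives (15) and completes the proof of the theorem. □

## IV. JOINT BAND OF ARBITRARY WIDTH

We now consider the model (6), in which $\|F\|$ may be arbitrarily large. Let
$$P=(I+F^*F)^{-1},\qquad\bar F=FP^{1/2},\qquad\bar T=TP^{1/2},\qquad\Lambda=\bar T^*\bar T .$$
Denote by $\alpha_1\ge\dots\ge\alpha_n$ the eigenvalues of $\bar F\bar F^*$, and by $\beta_1\ge\dots\ge\beta_p$ those of $\Lambda$.

Both sequences have a simple meaning. The $\alpha_j\in[0,1)$ are the eigenvalues of $I-(AUA^*)^{-1}ALA^*$, and measure the relative uncertainty in the covariance of $y$. The nonzero $\beta_j$ are the nonzero eigenvalues of $TPT^*$, which is the difference between the error covariances of the Wiener filters at $U$ and at $L$.

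For $l\ge0$, let $n_l$ be the number of $\alpha_j$ in $(2^{-l-1},2^{-l}]$. For each $l$ with $n_l>0$, let
$$P_l=\Big(2^lI+\frac N{n_l}\bar F^*\bar F\Big)^{-1}.$$

**Theorem 2:** Consider the model (1) with the band (6). For all $H$, $L$, $U$ and $N\ge1$,
$$\mathcal R_N\asymp\sum_{l:\,n_l>0}\psi_l,\qquad\psi_l=\min_{\mu\ge0}\Big\{\mu2^{-l}n_l+\operatorname{Tr}\big[P_l^{1/2}(\Lambda-\mu I)P_l^{1/2}\big]_+\Big\}. \tag{21}$$
The constants are absolute. The upper bound is attained by an estimator $\hat Gy_N$ with $\hat G$ computed from $y_1,\dots,y_{N-1}$.

*Proof:* By Lagrange duality,
$$\psi_l=\max\{\operatorname{Tr}(\Lambda Q):\ 0\preceq Q\preceq P_l,\ \operatorname{Tr}Q\le2^{-l}n_l\}. \tag{22}$$
Let $\bar W_N$ be the value of (16) for $B=\bar T$ and the single block $\bar F$, so that $a_{1j}=\alpha_j$. Note that $\bar W_k\le(N/k)\bar W_N$ for $1\le k\le N$. With $\alpha_{n+1}=0$, define
$$\Phi=\sum_{j=1}^n\alpha_j\beta_j,\qquad\eta_N=\min_{0\le j\le n}\Big(\frac jN+\alpha_{j+1}\Big)<1. \tag{23}$$

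**Lemma 5:** We have $\bar W_N\asymp\sum_l\psi_l$, $\ \Phi\le\bar W_1$, and $\eta_N\Phi\le4\bar W_N$.

*Proof:* See Appendix D. □

It therefore suffices to show that $\mathcal R_N\asymp\bar W_N$. We first prove the lower bound, and then construct the estimator in three steps.

*Lower bound.* The matrices $S=P^{1/2}S'P^{1/2}$ with $0\preceq S'\preceq I$ lie in the band, and yield the model (8) with $(\bar T,\bar F)$ in place of $(T,F)$. Lemma 3 applies to this model with $S^\circ=I/2$ and $\epsilon=1/2$. Here $\bar T(G_{S^\circ})=\bar TK^{-1}$ with $K=I+\bar F^*\bar F/2$, so that Lemma 1 gives $\mathcal R_N\gtrsim W_N(\bar TK^{-1})$.

We have $\|K\|\le3/2$ and $\bar FK=(I+\bar F\bar F^*/2)\bar F$. Hence, the map $Q_j\mapsto(4/9)KQ_jK$ preserves (17), and $W_N(\bar TK^{-1})\ge(4/9)\bar W_N$.

*Step 1: A fixed filter.* Choose unitary coordinates in which $F=[\operatorname{diag}(f_1,\dots,f_n),0]$ with $f_j$ nonnegative and nonincreasing, so that $\alpha_j=f_j^2/(1+f_j^2)$. Let $r$ be the number of $f_j>1$. In the rest of this proof, the subscripts 1 and 2 on matrices refer to the first $r$ coordinates and to the remaining ones. Thus, $F=F_1\oplus F_2$ with $\|F_2\|\le1$.

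Let $G^\flat=[T_1F_1^{-1},0]$ and $B_S=[0,T_2]SF^*-G^\flat$. From (8),
$$G_S=G^\flat+B_SC_S^{-1}.$$
Put $C_{11}=I+F_1S_{11}F_1$ and $C_*=C_{11}\oplus I$. Then
$$\tfrac13C_*\preceq C_S\preceq4C_* . \tag{24}$$
Indeed, $C_S$ is at most twice its block-diagonal part, and $u^*C_*u\le\|u\|^2+2\|S^{1/2}F^*u\|^2+2\|u_2\|^2$ for every $u$.

Next, let
$$X=[0,I]SF^*C_*^{-1/2}=[S_{21}F_1C_{11}^{-1/2},\ S_{22}F_2^*].$$
The first block is a contraction, because $\|S_{21}F_1u\|^2\le u^*F_1S_{11}F_1u$. Therefore, $X=Y\operatorname{diag}(\sqrt{a_j})$, where $\|Y\|^2\le2$ and $a_j=\min(1,f_j^2)\le2\alpha_j$.

Write $\sigma_j$ for the $j$th largest singular value. We have $\sigma_j(T_2)^2\le2\beta_j$ and $\sigma_j(X)^2\le2a_j$, so that
$$\|T_2X\|_F^2\le\sum_j\sigma_j(T_2)^2\sigma_j(X)^2\le8\Phi.$$
Also, $\|T_1F_1^{-1}\|_F^2\le2\|\bar T_1\|_F^2\le2\sum_{j\le r}\beta_j\le4\Phi$. Since $C_*\succeq I$, we conclude that
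$$\|B_SC_*^{-1/2}\|_F^2\lesssim\Phi. \tag{25}$$

By (24), the filter $G^\flat$ has regret $\lesssim\Phi$. If $N<16$ or $\eta_N\ge1/16$, then $\Phi\lesssim\bar W_N$ by Lemma 5, and we are done. Otherwise, we form two disjoint batches of $k=\lfloor(N-1)/2\rfloor\ge N/4$ snapshots each from $y_1,\dots,y_{N-1}$.

*Step 2: Estimating $B_S$.* Let $K_1,\dots,K_n$ minimize
$$\max_{\{Q_j\}}\sum_j\Big[\operatorname{Tr}\big((T_2-K_jF_2)Q_j(T_2-K_jF_2)^*\big)+\|K_j\|_F^2/k\Big],$$
where $Q_j\succeq0$, $\operatorname{Tr}Q_j\le a_j$ and $\sum_{a_j>0}Q_j/a_j\preceq I$. The minimizer is unique, so that $K_1=\dots=K_r$ by symmetry.

As in Lemma 2, the optimal value is at most the maximum of $\sum_j\operatorname{Tr}(T_2Q_jT_2^*)$ under these constraints together with $kF_2Q_jF_2^*\preceq I$. For such $Q_j$, the matrices
$$0\oplus\tfrac14(I+F_2^*F_2)^{1/2}Q_j(I+F_2^*F_2)^{1/2}$$
are feasible for $\bar W_k$ and give one quarter of the objective. The optimal value is thus at most $4\bar W_k\le16\bar W_N$.

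With $\hat C$ the sample covariance of the first batch, define $\hat B$ by
$$\hat Be_j=K_j[0,I](\hat C-I)e_j-G^\flat e_j .$$
Because $K_1=\dots=K_r$, the $j$th column of $(\hat B-B_S)C_*^{-1/2}$ is
$$(K_jF_2-T_2)Xe_j+K_j[0,I](\hat C-C_S)C_*^{-1/2}e_j .$$
The matrices $Q_j=Xe_je_j^*X^*/2$ satisfy the constraints of the inner maximum above. The second term has zero mean, and its second moment is at most $4\|K_j\|_F^2/k$. This follows from the identity $E\|u\bar v-Eu\bar v\|^2=E\|u\|^2E|v|^2$ for jointly circular Gaussian $u$ and $v$, since $I+F_2S_{22}F_2^*\preceq2I$. Hence,
$$E\|(\hat B-B_S)C_*^{-1/2}\|_F^2\lesssim\bar W_N. \tag{26}$$

*Step 3: Estimating $C_S^{-1}$.* Let $j=d$ attain the minimum in (23). Then $d<k/4$, and $f=f_{d+1}$ satisfies $f^2\le16\eta_N/15\le1/15$, where $f_{n+1}=0$. Let $C_h$ be the leading $d\times d$ block of $C_S$, and let $C_\natural=C_h\oplus I$. The off-diagonal block of $C_\natural^{-1/2}C_SC_\natural^{-1/2}-I$ has norm at most $f$, by the argument used for $X$. Its diagonal blocks have norms $0$ and at most $f^2$. Thus,
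$$\|C_\natural^{-1/2}C_SC_\natural^{-1/2}-I\|\le f+f^2\le2\sqrt{\eta_N}<1/2 . \tag{27}$$
In particular, $C_\natural$, $C_S$ and $C_*$ are equivalent up to absolute constants.

Let $\Xi$ be the sum of the outer products of the first $d$ coordinates over the second batch, and let $\hat\Omega=(k-d)\Xi^{-1}\oplus I$. For $d=0$, take $\hat\Omega=I$. A standard $d\times d$ complex Wishart matrix $\Xi_0$ with $k>d+1$ degrees of freedom satisfies [16]
$$E\,\Xi_0^{-1}=\frac{I}{k-d},\qquad E\,\Xi_0^{-2}=\frac{k\,I}{(k-d)((k-d)^2-1)}.$$
Consequently,
$$\big\|E\big(C_\natural^{1/2}\hat\Omega C_\natural^{1/2}-I\big)^2\big\|\lesssim d/k\lesssim\eta_N. \tag{28}$$

The estimator is $\hat G=G^\flat+\hat B\hat\Omega$. Its error is
$$\hat G-G_S=\hat B(\hat\Omega-C_\natural^{-1})+(\hat B-B_S)C_\natural^{-1}+B_S(C_\natural^{-1}-C_S^{-1}).$$
Multiply on the right by $C_\natural^{1/2}$, and use (25)–(28) and the independence of $\hat B$ and $\hat\Omega$. The three terms have mean-squared norms $\lesssim\eta_N(\Phi+\bar W_N)$, $\lesssim\bar W_N$ and $\lesssim\eta_N\Phi$, respectively. By Lemma 5, the regret is $\lesssim\bar W_N$. □

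### A. Interpretation of the Minimax Regret

*The two ends of the curve.* Suppose that $P_l$ in (22) is replaced by $2^{-l}\Pi$, with $\Pi$ an orthogonal projection. Then $2^l\psi_l$ is the sum of the $n_l$ largest eigenvalues of $\Pi\Lambda\Pi$. Summing a geometric series shows that $\sum_l\psi_l$ is within a factor 4 of $\sum_j\alpha_j\beta_j^\Pi$, where the $\beta_j^\Pi$ are these eigenvalues in nonincreasing order.

For $N=1$, $P_l$ is within a factor 2 of $2^{-l}I$. As $N\to\infty$, $P_l$ decreases to $2^{-l}\Pi_0$, where $\Pi_0$ projects onto the null space of $F$. Hence,
$$\mathcal R_1\asymp\sum_j\alpha_j\beta_j,\qquad\lim_{N\to\infty}\mathcal R_N\asymp\sum_j\alpha_j\beta_j^{\Pi_0}.$$
The limit is the regret due to the part of the uncertainty that is invisible in $y$.

*The rate of learning.* Lemma 5 gives $\mathcal R_N\gtrsim\eta_N\mathcal R_1$. No estimator can therefore improve on the fixed filter $G^\flat$ by more than a constant factor until $\eta_N$ is small.

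*A scalar signal.* If $m=1$, then the choice $Q=P_l\bar T^*\bar TP_l/(\bar TP_l\bar T^*)$ in (22) gives
$$\mathcal R_N\asymp\sum_{l:\,n_l>0}\bar T\Big(2^lI+\frac N{n_l}\bar F^*\bar F\Big)^{-1}\bar T^* .$$
Suppose, in addition, that $\bar T^*$ is parallel to a leading right singular vector of $\bar F$ and that $\alpha_1\ge1/2$. The sum is then $\lesssim\|\bar T\|^2\sum_l\min(2^{-l},n_l/N)\le4\eta_N\|\bar T\|^2$, so that $\mathcal R_N\asymp\eta_N\mathcal R_1$. Thus, the classical loss $n/N$ is replaced by $\min_j(j/N+\alpha_{j+1})$. For $\alpha_j=j^{-\gamma}/2$, this is of order $\min(n/N,N^{-\gamma/(\gamma+1)})$, with constants depending on $\gamma$.

## V. PERFORMANCE ANALYSIS

We now illustrate the effect of having both covariances uncertain. In this section, constants may depend on $\epsilon$.

Consider first $H=I$, $\tilde C_x=gI$ and $\tilde C_w=(1-g)I$, with spectral-norm balls of radii $0<\rho_x\le\rho_w$ and $\rho_x+\rho_w\le\epsilon$. The bands are ordered, so that we may use (16). Each $Q_j$ is the covariance of a vector $(u_j/\sqrt{\rho_x},v_j/\sqrt{\rho_w})$, and (17) implies
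$$E\|u_j\|^2\le\rho_x^2,\qquad E\|v_j\|^2\le\rho_w^2,\qquad E\|u_j+v_j\|^2\le n/N.$$
The objective is $\sum_jE\|u_j-G_\Theta(u_j+v_j)\|^2$, where $\|G_\Theta\|\le2g/(1-\epsilon)$. This gives the upper bound in
$$\mathcal R_N\asymp n\big[\rho_x^2+g^2\min(\rho_w^2,\ n/N)\big].$$
The lower bound follows at $G_\Theta=gI$ from white vectors with either $u_j=-v_j$ or $u_j=0$. When $g\rho_w>\rho_x$, there are three regimes. The regret keeps its initial order until $N\approx n/\rho_w^2$. It then decays as $1/N$, and levels off at $n\rho_x^2$ when $N\approx g^2n/\rho_x^2$.

The next example shows that the floor can be much higher than a model with known eigenvectors predicts. Let $H=I$, $\tilde C_x=\operatorname{diag}(1-\delta,\delta)$ and $\tilde C_w=\operatorname{diag}(\delta,1-\delta)$, with multiplicative bands $\epsilon_x=\epsilon_w=\epsilon$ and $\delta$ small. If the covariances are known to be diagonal, then the nominal Wiener filter has regret $O(\delta^2)$, which is negligible compared with the nominal MSE $2\delta(1-\delta)$.

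Now let $\Delta$ have zero diagonal and off-diagonal entries $\epsilon\sqrt{\delta(1-\delta)}$. The two pairs $(\tilde C_x\pm\Delta,\tilde C_w\mp\Delta)$ lie in the bands (4). They give the same observation covariance $I$, and their Wiener filters differ by $2\Delta$. Hence, for every $N$,
$$\mathcal R_N\ge\|\Delta\|_F^2=\epsilon^2\cdot2\delta(1-\delta).$$
Two modes with reciprocal signal-to-noise ratios can thus cost a fixed fraction of the MSE, however much data is collected.

Finally, the results also apply to the ratio criterion of [3], [4] when the upper end of the band on $\Theta$ is at most $\kappa$ times the lower end. Suppose that the optimal MSE at the lower end, $\mathrm{MSE}_-$, is positive. The optimal MSE is monotone and homogeneous in $\Theta$, so that the minimax ratio lies between $1+\mathcal R_N/(\kappa\,\mathrm{MSE}_-)$ and $1+\mathcal R_N/\mathrm{MSE}_-$.

## VI. CONCLUSION

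We treated competitive estimation in the complex Gaussian linear model from $N$ snapshots, without restricting the estimator to be linear or the covariances to have known eigenvectors. For a joint band, we determined the minimax regret up to absolute constants. For separate signal and noise bands, we determined it up to constants depending on $\epsilon$ in the ordered case, and up to an additional logarithmic factor in general. We have not tried to optimize the constants. We do not know whether the logarithm, or the dependence on $\epsilon$, can be removed for general separate bands.

## APPENDIX A
## PROOF OF LEMMA 1

For each $k$, the vectors $\phi_{kj}=F_k^*e_j/\sqrt{a_{kj}}$ with $a_{kj}>0$ are orthonormal. Let $Z$ be feasible for $V_N(B)$, and let $Q_j$ be the covariance of $ZF^*e_j$. The objectives in (13) and (16) then agree. The $k$th block of $ZF^*e_j$ is $\sqrt{a_{kj}}Z_k\phi_{kj}$, so that the last two constraints in (17) follow from (11). For the first, write $e_ju^*=M'+iM''$ with $M',M''$ Hermitian. By (12),
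$$N\,E|u^*FZF^*e_j|^2\le\|M'\|_F^2+\|M''\|_F^2=\|u\|^2.$$
Thus, $V_N\le W_N$.

For the converse, we need the following estimate. Its proof adapts the comparison argument that van Handel [17] used for matrices with independent entries. Let $\mathcal J_r=\{2^r,\dots,2^{r+1}-1\}$ for $r\ge0$.

**Lemma 6:** Let $Y$ have finitely many independent zero-mean circular Gaussian columns, where column $i\in\mathcal J_r$ has covariance at most $R_r$. If $\operatorname{Tr}R_r\le1$ and $\sum_r2^rR_r\preceq I$, then $E\|Y\|^2\le52$.

*Proof:* Restricting $Y$ to real vectors changes $\|Y\|^2$ by at most a factor 2. Viewed as real vectors, the columns still satisfy the hypotheses. It therefore suffices to prove the bound 26 for real Gaussian columns. Adding independent noise and extra columns can only increase $E\|Y\|^2$. We may thus assume that $Y=[R_0^{1/2}\Gamma_0,R_1^{1/2}\Gamma_1,\dots]$, where $\Gamma_r$ is a standard Gaussian matrix with $2^r$ columns.

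For real vectors $a,a',b,b'$,
$$\|ab^*-a'b'^*\|_F^2\le\big\|\,\|a\|b-\|a'\|b'\big\|^2+\big\|\,\|b\|a-\|b'\|a'\big\|^2 ,$$
since the right side exceeds the left by
$$(\|a\|\|b\|-\|a'\|\|b'\|)^2+2(\|a\|\|a'\|-a^*a')(\|b\|\|b'\|-b^*b').$$
The Sudakov–Fernique inequality [18] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. It gives
$$E\|Y\|\le E\sup_{u,v}\sum_r\|R_r^{1/2}u\|\,h_r^*v_r+E\sup_{u,v}\sum_r\|v_r\|\,u^*z_r .$$
Here $u$ and $v=(v_r)$ are unit vectors, the $h_r\in\mathbb R^{2^r}$ are standard Gaussian, and the $z_r$ are Gaussian with covariance $R_r$, all independent.

By the Cauchy–Schwarz inequality, the first term is at most $E\max_r2^{-r/2}\|h_r\|$. This is at most $1+(\sum_r2^{1-r})^{1/2}=3$, because $E(2^{-r/2}\|h_r\|-1)^2\le2^{1-r}$.

The second term is at most $E\|[z_0,z_1,\dots]\|$. The Gram matrix of the $z_r$ has mean $\operatorname{diag}(\operatorname{Tr}R_r)\preceq I$. Since $\operatorname{Tr}(R_rR_s)\le2^{-\max(r,s)}$, its mean-squared Frobenius deviation is at most $2\sum_r2^{-r}+2\sum_rr2^{-r}=8$. The second term is thus at most $(1+\sqrt8)^{1/2}<2$.

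Hence, $E\|Y\|\le5$. Finally, $\|Y\|$ is a 1-Lipschitz function of the $\Gamma_r$, so that its variance is at most 1 by the Gaussian Poincaré inequality. □

Now let $\{Q_j\}$ be optimal in (16). Keep the list that carries at least half of the objective, and number its elements $1,\dots,n'$ in order. Partition them into the groups
$$\mathcal I_0=\{1,2,3\},\qquad\mathcal I_r=\{2^{r+1},\dots,2^{r+2}-1\},\quad r\ge1,$$
truncated at $n'$. We move each nonempty group $\mathcal I_r$ to the earlier positions $\mathcal J_r$. Note that $|\mathcal I_r|\le3\cdot2^r$, and that $a_{kj}\le2a_{ki}$ for $i\in\mathcal J_r$, $j\in\mathcal I_r$.

For $i\in\mathcal J_r$, let the $\xi_i$ be independent circular Gaussian vectors with covariance $2^{-r}\sum_{j\in\mathcal I_r}Q_j$, and let all other $\xi_i$ be zero. Denote the $k$th block of $\xi_i$ by $\xi_{ki}$; it vanishes if $a_{ki}=0$. Set
$$Y_k=\sum_{i:\,a_{ki}>0}a_{ki}^{-1/2}\xi_{ki}\phi_{ki}^*,\qquad Y=\bigoplus_kY_k,$$
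so that $YF^*e_i=\xi_i$.

The covariance of $a_{ki}^{-1/2}\xi_{ki}$ is at most $R_r=2^{1-r}\sum_{j\in\mathcal I_r}Q_j^{(k)}/a_{kj}$, where terms with $a_{kj}=0$ are omitted. By (17), $\operatorname{Tr}R_r\le6$ and $\sum_r2^rR_r\preceq2I$. Lemma 6 therefore gives $E\|Y\|^2\lesssim1$.

Let $Z'=Y+Y^*$. By circularity, $BYF^*$ and $BY^*F^*$ are uncorrelated, and so
$$E\|BZ'F^*\|_F^2\ge\sum_iE\|B\xi_i\|^2\ge W_N(B)/2.$$
Moreover, $\operatorname{Tr}(MFZ'F^*)=2\operatorname{Re}\sum_ie_i^*MF\xi_i$ has variance at most $6\|M\|_F^2/N$ by (17). A small absolute multiple of $Z'$ has all the required properties. □

## APPENDIX B
## PROOF OF LEMMA 3

We use a van Trees argument [19], with a test vector that depends on the observation being filtered.

Write $Z=Z(\theta)=\sum_a\theta_aZ_a$, with $\theta$ a standard real Gaussian vector and the $Z_a$ linearly independent. Put
$$\Delta_a=FZ_aF^*,\qquad B_a=T(G_{S^\circ})Z_aF^*,\qquad v=\sum_a\|B_a\|_F^2 .$$
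We must show that $\mathcal R_N\gtrsim(1-\epsilon)^2v$.

By (12), the Gram matrix $[\operatorname{Tr}(\Delta_a\Delta_b)]$ is at most $I/N$. From $E\|Z\|^2\le1$ we have $\sum_aZ_a^2\preceq I$, and hence $\sum_a\Delta_a^2\preceq I$. Conditioning on the component of $\theta$ along a unit vector $u$, and using Jensen's inequality, we also have $\|Z(u)\|\le1$.

Let $\tau=(1-\epsilon)/6$ and $S_\theta=S^\circ+\tau Z(\theta)$, and write $G_\theta$, $C_\theta$ for the corresponding matrices. The function
$$\chi(\theta)=\min\{1,\max(0,3-\|Z(\theta)\|)\}$$
is 1-Lipschitz with compact support, and $\|S_\theta-S^\circ\|\le1/2$ on this support. By Markov's inequality, $E\chi^2\ge3/4$. Let the prior density $\pi$ be proportional to $\chi^2$ times the standard Gaussian density. Then $\pi$ is at most $4/3$ times that density. From now on, expectations are over both $\theta\sim\pi$ and the snapshots.

Let $s_a$ be the derivative with respect to $\theta_a$ of the logarithm of the joint density, and define
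$$\zeta=\sum_as_aB_ay_N .$$
Consider any $\hat x$ with finite worst-case regret. We integrate by parts in $\theta$ for fixed snapshots. By (10), $\partial_aG_\theta=\tau T(G_\theta)Z_aF^*C_\theta^{-1}$, so that
$$\begin{aligned}E\operatorname{Re}\zeta^*(\hat x-G_\theta y_N)&=\tau\sum_aE\operatorname{Re}\operatorname{Tr}\big(B_a^*T(G_\theta)Z_aF^*\big)\\&=\tau v-\tau\sum_aE\operatorname{Re}\operatorname{Tr}\big(B_a^*(G_\theta-G_{S^\circ})\Delta_a\big)\\&\ge\tau v-\tau\sqrt v\,E\|G_\theta-G_{S^\circ}\|_F .\end{aligned}$$
Again by (10), $\|G_\theta-G_{S^\circ}\|_F\le\|\sum_a\theta_aB_a\|_F/6$. The last expression is therefore at least $\tau v/2$.

It remains to bound $E\|\zeta\|^2$. The score is the sum of four parts: $-\theta$, $2\nabla\chi/\chi$, the score of $y_1,\dots,y_{N-1}$, and the score of $y_N$. Given $\theta$, the first three parts are independent of $y_N$, whose covariance is at most $2I$. The first two therefore give terms of $\zeta$ with second moments at most $8v/3$ and $32v/3$.

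Let $\tilde\Delta_a=\tau C_\theta^{-1/2}\Delta_aC_\theta^{-1/2}$. Then $N[\operatorname{Tr}(\tilde\Delta_a\tilde\Delta_b)]\preceq I$ and $\sum_a\tilde\Delta_a^2\preceq I$. The third part has conditional covariance $(N-1)[\operatorname{Tr}(\tilde\Delta_a\tilde\Delta_b)]$, and so gives a term with second moment at most $2v$.

For the fourth part, write $y_N=C_\theta^{1/2}g$. Its components are $t_a=g^*\tilde\Delta_ag-\operatorname{Tr}\tilde\Delta_a$, and the Gaussian moment formula gives
$$E[t_at_b\,gg^*\mid\theta]=\operatorname{Tr}(\tilde\Delta_a\tilde\Delta_b)I+\tilde\Delta_a\tilde\Delta_b+\tilde\Delta_b\tilde\Delta_a .$$
With $\tilde B_a=B_aC_\theta^{1/2}$, the conditional second moment of $\sum_at_a\tilde B_ag$ is
$$\sum_{a,b}\operatorname{Tr}(\tilde\Delta_a\tilde\Delta_b)\operatorname{Tr}(\tilde B_a\tilde B_b^*)+\Big\|\sum_a\tilde B_a\tilde\Delta_a\Big\|_F^2+\sum_{a,b}\operatorname{Tr}(\tilde B_a\tilde\Delta_b\tilde\Delta_a\tilde B_b^*).$$
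Each of these three terms is at most $\sum_a\|\tilde B_a\|_F^2\le2v$. For the first, this follows from the bound on the Gram matrix. For the other two, it follows from the Cauchy–Schwarz inequality and $\sum_a\tilde\Delta_a^2\preceq I$.

By the triangle inequality, $E\|\zeta\|^2\le81v$. The Cauchy–Schwarz inequality now gives $E\|\hat x-G_\theta y_N\|^2\ge\tau^2v/324$, which proves the lemma. □

## APPENDIX C
## PROOF OF LEMMA 4

We show that the Wiener filter is a cubic polynomial in suitable coordinates. Let $C_2=I+F_2S_2F_2^*$ and $\Gamma=F_1^*C_2^{-1}F_1$, and define
$$\begin{aligned}A_2&=S_2(I+F_2^*F_2S_2)^{-1}=S_2-S_2F_2^*C_2^{-1}F_2S_2,\\A_1&=S_1(I+\Gamma S_1)^{-1}=S_1-S_1F_1^*C_S^{-1}F_1S_1 .\end{aligned}$$
The inverses exist because $C_2$ and $C_S$ are invertible. The second expression in each line shows that $A_1$ and $A_2$ are Hermitian, with norm at most $1/(1-\epsilon)$.

We have $G_{0\oplus S_2}=T_2A_2F_2^*$, $C_2^{-1}=I-F_2A_2F_2^*$, and $S_1F_1^*C_S^{-1}=A_1F_1^*C_2^{-1}$. Applying (10) to $0\oplus S_2$ and $S$ gives $G_S=\mathcal P(A_1,A_2)$, where
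$$\mathcal P(A_1,A_2)=T_2A_2F_2^*+(T_1-T_2A_2F_2^*F_1)A_1F_1^*(I-F_2A_2F_2^*).$$

Conversely, any Hermitian $A_1,A_2$ of norm at most $1/4$ arise in this way from
$$S_2=A_2(I-F_2^*F_2A_2)^{-1},\qquad S_1=A_1(I-\Gamma A_1)^{-1},$$
where $\Gamma=F_1^*(I-F_2A_2F_2^*)F_1$. These matrices are Hermitian. Since $\|\Gamma\|\le5/4$, their norms are at most $1/3$ and $4/11$.

Now fix $S$ with $\|S\|\le1$. The map $t\mapsto T-\mathcal P(tA_1,tA_2)F$ is a polynomial of degree at most 3, and equals $T(G_S)$ at $t=1$. For $|t|\le(1-\epsilon)/4$, it equals $T(G_{S'})$ for some $S'$ with $\|S'\|\le1/2$. Lagrange interpolation at four equally spaced points spanning this interval expresses $T(G_S)$ as a linear combination of four such matrices, with coefficients $O((1-\epsilon)^{-3})$. The lemma follows from the triangle inequality. □

## APPENDIX D
## PROOF OF LEMMA 5

We say that $j$ is at level $l$ if $2^{-l-1}<\alpha_j\le2^{-l}$. Let $\{Q_j\}$ be feasible for $\bar W_N$, and let $Q$ be their sum over level $l$. Then $2^lQ\preceq I$, $(N/n_l)\bar FQ\bar F^*\preceq I$, and $\operatorname{Tr}Q\le2^{-l}n_l$. The first two inequalities give $\|Q^{1/2}P_l^{-1}Q^{1/2}\|\le2$. Hence, $Q/2$ is feasible in (22), and $\bar W_N\le2\sum_l\psi_l$.

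For the reverse inequality, put $\Gamma=\bar F^*\bar F$ and $c_l=2^ln_l/N$. Let $2^{-l}M_l$ be optimal in (22), so that
$$0\preceq M_l\preceq(I+\Gamma/c_l)^{-1},\qquad\operatorname{Tr}M_l\le n_l .$$
Select the first nonempty level. After selecting $l$, select the first later level $l'$ with $c_{l'}>2c_l$. A nonempty level $l'$ that is skipped after $l$ has $c_{l'}\le2c_l$, and thus $n_{l'}\le n_l$. The matrix $M_{l'}/2$ then satisfies the constraints on $M_l$, so that $\psi_{l'}\le2^{1+l-l'}\psi_l$. The selected levels therefore carry at least one third of $\sum_l\psi_l$. In what follows, only selected levels are used.

Let $\Pi_l$ be the spectral projection of $\Gamma$ on $[0,c_l]$. These projections increase with $l$. Put
$$M_l'=\Pi_lM_l\Pi_l,\qquad M_l''=(I-\Pi_l)M_l(I-\Pi_l),$$
so that $M_l\preceq2(M_l'+M_l'')$. On the range of $I-\Pi_l$ we have $M_l''\preceq c_l\Gamma^{-1}$. Since $c_l$ at least doubles from one level to the next, this gives $\sum_lM_l''\preceq2I$ and $\bar FM_l''\bar F^*\preceq c_lI$.

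To control the sum of the $M_l'$, we use the operator monotone function $\varphi(t)=t/(1+t)$. Let $\Sigma_l=\sum_{i\le l}M_i'$ and $\tilde M_l=\varphi(\Sigma_l)-\varphi(\Sigma_l-M_l')$. Then
$$0\preceq\tilde M_l\preceq\Pi_l,\qquad\sum_l\tilde M_l\preceq I,\qquad\operatorname{Tr}\tilde M_l\le\operatorname{Tr}M_l' ,$$
where the last inequality holds because $\varphi'\le1$. Summing by parts, and using $\varphi(\Sigma_l)\succeq\varphi(M_l')\succeq M_l'/2$,
$$\sum_l2^{-l}\operatorname{Tr}(\Lambda\tilde M_l)\ge\tfrac12\sum_l2^{-l}\operatorname{Tr}(\Lambda\varphi(\Sigma_l))\ge\tfrac14\sum_l2^{-l}\operatorname{Tr}(\Lambda M_l').$$
For $j$ at a selected level $l$, set $Q_j=2^{-l}(\tilde M_l+M_l'')/(6n_l)$, and set all other $Q_j$ to zero. The bounds above show that (17) holds. The objective is at least $1/48$ of the sum of the selected $\psi_l$. This proves the first claim.

Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Lambda$ for $\beta_1,\dots,\beta_p$. The choice $Q_j=\alpha_ju_ju_j^*$ is feasible for $N=1$ and has objective $\Phi$. This proves the second claim.

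For the last claim, assume that $\eta=\eta_N>0$, and let $h=\lceil\eta N/2\rceil$. From (23), $h\le n$ and $\alpha_h\ge\eta-(h-1)/N>\eta/2$. For $1\le b\le\lfloor n/h\rfloor$, consider the indices $(b-1)h<j\le bh$. Let $\Pi^{(b)}$ project onto the corresponding $u_j$, and let $\beta^{(b)}$ be the sum of the corresponding $\beta_j$. For these indices, set
$$Q_j=\min(\alpha_{bh},\eta/2)\,\Pi^{(b)}/h,$$
and set the remaining $Q_j$ to zero. These matrices satisfy (17), and the objective is $\sum_b\min(\alpha_{bh},\eta/2)\beta^{(b)}$. This is at least $(\eta/2)\beta^{(1)}$, and also at least $(\eta/2)\sum_b\alpha_{bh}\beta^{(b)}$. Since the $\alpha_j$ and $\beta_j$ are nonincreasing,
$$\Phi\le\beta^{(1)}+\sum_b\alpha_{bh}\beta^{(b)} .$$
Hence, $\eta\Phi\le4\bar W_N$. □
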